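# PETAL: The Bernstein–von Mises Property Makes Differential Privacy Free, at a Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bernstein–von Mises (BvM) theorem describes the posterior on typical datasets, whereas differential privacy (DP) constrains an algorithm on all datasets. We show that the first is nevertheless enough to obtain the second at no first-order cost. Our procedure, PETAL, sees the model only through posterior quartiles on subsets of the data, and it satisfies pure $\varepsilon$-DP unconditionally. Suppose that, up to an average error $\beta$, the marginal posterior of a parameter is normal and its scale varies smoothly when the data are thinned. Then, started from a rough guess of location and scale, PETAL reproduces the posterior quantiles with standardized error $\exp\{-\Omega(\sqrt{\varepsilon\log(1/\beta)})\}$. Nothing is assumed about the likelihood, the nuisance parameters or the dependence between records. We prove a matching lower bound, up to the constant in the exponent, for all mechanisms, including those that know the model. Privacy is therefore free over this class exactly when $\varepsilon\log(1/\beta)\to\infty$. In a fixed model, a BvM theorem at any regularly varying rate, valid at prior-almost every truth, yields private credible intervals asymptotically equal to the non-private ones, with no bounds on the data or the parameter.

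**keywords**: Bayesian, Bernstein–von Mises theorem, black-box privacy, differential privacy, interval estimation, posterior quantile.

## 1 Introduction

### 1.1 Background

Bayesian analyses of very different models end with the same object, the posterior distribution of a quantity of interest. A method that privatizes this object without inspecting the model would serve all of them.

Zhou and Liu (2025) pursue this goal with PRECISE, which reads quantiles from a noisy histogram of posterior draws. To calibrate the noise, they replace the posteriors of two neighboring datasets by their BvM approximations. This step does not by itself certify a global sensitivity. The approximation holds with high probability, and the neighbor chosen by an adversary may be one of the exceptions.

Their proposal raises a basic question. *Does approximate normality of a posterior, with no further knowledge of the model, imply that it can be released privately with negligible loss?* We show that it does, and we determine the worst-case size of the loss.

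### 1.2 Related work

Earlier general methods fall into three groups.

The first relies on asymptotic regularity. The closest result is that of Smith (2011), who uses subsample-and-aggregate (Nissim et al., 2007) to privatize an estimator without changing its limit law. It requires a root-$n$ rate, bias of order $1/n$, a third-moment bound and a bounded range. Private resampling methods (Chadha et al., 2024; Covington et al., 2025; Pandey et al., 2026) need informative small subsamples, a private estimator, or a sensitivity bound. Noisy optimization needs a well-behaved loss (Avella-Medina et al., 2023).

The second uses the form of the likelihood and prior. Posterior draws are private under boundedness, Lipschitz or divergence conditions (Wang et al., 2015; Dimitrakakis et al., 2017; Zhou and Liu, 2026). Chen et al. (2026) study private Bayesian mean estimation and linear regression.

The third treats the statistic as a black box. Building on Fang et al. (2022), Linder et al. (2025) release a function with error bounded by its largest change under a few adversarial deletions. BvM theorems give no bound on that quantity. Steinke and Steinke (2026) give a statistical guarantee in which the failure probability is multiplied by the number of evaluations. For an estimator with normal errors, this widens the guaranteed interval by a factor that does not tend to one.

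To our knowledge, no earlier result derives first-order free privacy from the shape of the posterior.

We borrow several ideas. Our score function is a metric version of the monotonization and shifted inverse constructions of Fang et al. and Linder et al. Averaging over random subsets is bagging, whose stability for most records is studied by Soloff et al. (2024); we need stability for every small set of records. Our use of fourth moments to exclude jumps follows Kolmogorov's continuity criterion. The lower bound uses a structure resembling the tribes function of Ben-Or and Linial (1985).

### 1.3 Our work and contributions

- We prove that the location of an approximately normal posterior cannot jump unless its scale does (Theorem 2). After averaging over random subsets, this gives stability against adversarial deletions (Lemma 3).
- We construct PETAL (Private rElease of Thinned, Asymptotically normaL posteriors). It is $\varepsilon$-DP even if the model is wrong or the sampler has not converged (Theorem 4).
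- We show that the worst-case price of privacy at BvM error $\beta$ is $\exp\{-\Theta(\sqrt{\varepsilon\log(1/\beta)})\}$ (Theorems 5 and 6).
- We convert BvM theorems for fixed models into private BvM theorems, with arbitrary nuisance parameters and no global bounds (Theorem 7). The resulting intervals have asymptotically the non-private length and can be calibrated to exact Bayesian coverage (Proposition 8).

## 2 Preliminaries

Datasets $x,x'\in\mathcal X^n$ are neighbors if they differ in one coordinate. All spaces are standard Borel. We write $Z$ for a standard normal variable and $z_q$ for its $q$-quantile. The letters $c,C$ denote positive absolute constants that may change between lines, and $C_q$ may depend on $q$.

**Definition 1** (Dwork et al., 2006; Dwork and Roth, 2014). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr(\mathcal M(x)\in E)\le e^\varepsilon\Pr(\mathcal M(x')\in E)+\delta$$
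for all neighbors $x,x'$ and events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

Post-processing preserves DP, and privacy parameters add under adaptive composition. If $x,x'$ differ in $k$ records, group privacy gives
$$\Pr(\mathcal M(x)\in E)\le e^{k\varepsilon}\{\Pr(\mathcal M(x')\in E)+k\delta\}.$$

**Exponential mechanism** (McSherry and Talwar, 2007). Let $\nu$ be a probability measure on outputs. Suppose that a score $\ell(Q;x)$ changes by at most one between neighbors. Then sampling $Q$ with $\nu$-density proportional to $e^{-\varepsilon\ell(Q;x)/2}$ is $\varepsilon$-DP.

**Distance between normal laws.** Let $d$ denote total variation distance. For $Q=N(t,s^2)$ and $Q'=N(t',s'^2)$,
$$c\min\Big\{1,\frac{|t-t'|}{s}+\Big|\log\frac{s'}s\Big|\Big\}\le d(Q,Q')\le\frac{|t-t'|}{s}+\Big|\log\frac{s'}s\Big|.\tag{1}$$
The upper bound follows by differentiating the density in location and log-scale. The lower bound follows by comparing medians and quartiles.

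## 3 Privacy-Preserving Posterior Release

A *Bayesian model* is any joint law of a real parameter $\theta$ and records $X=(X_1,\dots,X_n)$. Nuisance parameters have been integrated out. Unless stated otherwise, probabilities refer to this law together with all auxiliary randomness.

For $I\subseteq[n]$, let $\Pi_I$ be the posterior of $\theta$ given $X_I$. Let $T_I$ be its median and $S_I$ its interquartile range divided by $2z_{3/4}$, with $S_I=1$ if that range is zero. Put $G_I=N(T_I,S_I^2)$. We measure departure from normality by
$$b_I=\sup\Big\{\Big|\int f\Big(\frac{\vartheta-T_I}{S_I}\Big)\Pi_I(d\vartheta)-\mathbb Ef(Z)\Big|:\ |f|\le1,\ \mathrm{Lip}(f)\le1\Big\}.$$
This metrizes weak convergence of the standardized posterior, and $b_I\le2d(\Pi_I,G_I)$. We drop the subscript when $I=[n]$, and write $\theta_q$ for the $q$-quantile of $\Pi$.

### 3.1 Overview of the PETAL procedure

Let $U_1,\dots,U_n$ be independent uniform variables on $(0,1)$, independent of $(\theta,X)$. The *thinned sample*
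$$I(\gamma)=\{i:U_i>\gamma\}$$
omits each record with probability $\gamma$.

PETAL compares a candidate normal law with the posteriors of slightly thinned samples. It scores the candidate by the number of records that must be discarded before agreement becomes stable under further deletions. The exponential mechanism then selects one candidate. Privacy needs no assumption, and accuracy uses the following one.

**Assumption 1** (BvM with error $\beta$). There are $A\ge2$ and $\beta\in(0,1/2]$ such that, for all $0\le\gamma\le\gamma'\le1/A$:

(a) $\mathbb E\,b_{I(\gamma)}\le\beta$;

(b) $\mathbb E\min\big\{1,\big(|\log(S_{I(\gamma')}/S_{I(\gamma)})|-A(\gamma'-\gamma)\big)_+\big\}\le\beta$.

Part (a) concerns the shape of the posterior. Part (b) generalizes the familiar statement that its standard deviation is $\sigma/\sqrt n$ to first order. Neither part says how the center $T_I$ depends on the records. Both are properties of the public model, so $\beta$ can be assessed without the confidential data. Throughout, $L=\log(1/\beta)$.

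### 3.2 Sensitivity of an approximately normal posterior

**Theorem 2** (A normal posterior does not jump). Under Assumption 1, for $0\le\gamma\le\gamma+h\le1/A$,
$$\mathbb E\,d(G_{I(\gamma)},G_{I(\gamma+h)})^4\le C(A^2h^2+\beta).\tag{2}$$

Appendix A.1 contains the proof. The posterior from the smaller sample is an average of posteriors from the larger one. If a normal law is an average of almost equally wide normal laws, their centers must be tightly concentrated. A bounded test function makes this argument stable under the error $\beta$.

The power $h^2$ is what matters. A given record is dropped between the two thinning levels with probability $h$, so even one influential record would contribute order $h$. The next lemma turns this observation into a bound for all small sets of records at once.

**Lemma 3** (From random to adversarial deletions). Let $(G_I)_{I\subseteq[n]}$ be any fixed family of points in a metric space. Let $0<h\le\gamma\le1/2$, and put $q_h=\mathbb E_U\,d(G_{I(\gamma)},G_{I(\gamma+h)})^4$. For every $D\subseteq[n]$ with $|D|\le k$,
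$$\big\{\mathbb E_U\,d(G_{I(\gamma)\setminus D},G_{I(\gamma)})^4\big\}^{1/4}\le2k\Big(\frac{q_h}{h\gamma^k}\Big)^{1/4}.$$

The proof, in Appendix A.2, conditions on the thinning variables in $D$. It takes no union bound over sets, so $n$ does not appear.

### 3.3 Construction of PETAL with DP guarantees

**Algorithm 1: PETAL**

*Input:* data $x$, parameters $\beta\in(0,1/2]$ and $0<\varepsilon\le L$, and a reference location and scale $(t_0,s_0)$.

*Output:* a normal law $Q^*=N(t^*,s^{*2})$.

1. Set
$$\rho=e^{-\sqrt{\varepsilon L}/48},\qquad\gamma=\rho^3,\qquad k=\big\lfloor4\sqrt{L/\varepsilon}\big\rfloor.$$
2. For a normal law $Q$ and $D\subseteq[n]$, define $\Psi_D(Q)=\mathbb E_U\,d(G_{I(\gamma)\setminus D},Q)$.
3. Call $D$ a *certificate* for $Q$ if $\Psi_{D'}(Q)\le2\rho$ for every $D'\supseteq D$ with $|D'|\le k$. Let $\ell(Q;x)$ be the least size of a certificate, or $k+1$ if there is none of size at most $k$.
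4. Let $\nu$ be the law of $N(t_0+s_0\xi_1,\ s_0^2\xi_2^2)$, where $\xi_1,\xi_2$ are independent standard Cauchy variables.
5. Draw $Q^*$ with $\nu$-density proportional to $e^{-\varepsilon\ell(Q;x)/2}$.

The private $q$-quantile is $\theta_q^*=t^*+z_qs^*$. All levels $q$ are obtained from this single release.

**Theorem 4** (DP guarantee). For fixed $(t_0,s_0)$, Algorithm 1 is $\varepsilon$-DP. This remains true if each $G_I$ is replaced by any normal law computed from $x_I$ and from randomness independent of the data.

The reason is that adding the changed record to a certificate produces a certificate for the neighboring dataset. Appendix A.3 gives the details.

### 3.4 Accuracy and optimality of PETAL

#### 3.4.1 Finite-sample accuracy

Measure the quality of the reference pair by
$$K=1+\frac{|T-t_0|}{s_0}+\frac S{s_0}+\frac{s_0}S.$$
The pair may be constant, or it may be the output of an earlier mechanism run on the same data.

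**Theorem 5** (Upper bound). Under Assumption 1, for $0<\varepsilon\le L$ and $\rho=e^{-\sqrt{\varepsilon L}/48}$,
$$\mathbb E\,d(Q^*,G)\le CA^2\rho+\Pr(K>1/\rho).\tag{3}$$
For each $q\in(0,1)$,
$$\mathbb E\min\Big\{1,\frac{|\theta_q^*-\theta_q|}{S}\Big\}\le C_q\big\{A^2\rho+\Pr(K>1/\rho)\big\}.\tag{4}$$

The proof is in Appendix A.4. The square root in the exponent comes from balancing two errors. Thinning costs a power of $\gamma$. It buys stability against $k\asymp L/\log(1/\gamma)$ deletions, which leaves a selection error $e^{-c\varepsilon k}$. The two are comparable when $\log(1/\gamma)\asymp\sqrt{\varepsilon L}$.

#### 3.4.2 A matching lower bound

This balance is forced, even for conditionally independent records and for mechanisms designed for the model.

**Theorem 6** (Lower bound). Let $\beta\in(0,1/2]$, $0<\varepsilon\le L$ and $n\ge C\beta^{-2}$. There is a model with a proper prior and conditionally i.i.d. records such that:

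(i) Assumption 1 holds with $A=2$, even with $2d(\Pi_I,G_I)$ in place of $b_I$, and $\mathbb EK\le C$ for $(t_0,s_0)=(0,1)$;

(ii) for every $q\in(0,1)$ and every real-valued $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ with $\delta\le\beta^7/10$,
$$\mathbb E\min\Big\{1,\frac{|\mathcal M(X)-\theta_q|}{S}\Big\}\ge c\,e^{-7\sqrt{\varepsilon L}}.$$

Appendix A.5 constructs the model. One component of $\theta$ can be learned only from nearly the whole sample, and its sign is a product of many hidden signs. Light random thinning almost never removes every copy of a sign. Yet some sign usually has only $k$ copies, and an adversary can flip them.

Consider the models with $A=2$ and $\mathbb EK$ bounded by a sufficiently large constant. Theorems 5 and 6 place their worst-case standardized quantile error between
$$c\,e^{-7\sqrt{\varepsilon\log(1/\beta)}}\qquad\text{and}\qquad C_q\,e^{-\sqrt{\varepsilon\log(1/\beta)}/48}.$$
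In the range $\varepsilon\le L$, it tends to zero if and only if $\varepsilon\log(1/\beta)\to\infty$. At the classical accuracy $\beta=Cn^{-1/2}$, the price is $\exp\{-\Theta(\sqrt{\varepsilon\log n})\}$ and the threshold is $\varepsilon\asymp1/\log n$. Any faster guarantee must use more about the model than Assumption 1.

#### 3.4.3 A private BvM theorem without global bounds

Now fix a prior for a parameter $\omega$ of arbitrary dimension. Let the records be i.i.d. from $P_\omega$, and let $\theta=\theta(\omega)$. Let $a_n>0$ be *regularly varying*: for some $r\ge0$, $a_{\lfloor vn\rfloor}/a_n\to v^{-r}$ locally uniformly in $v>0$. This includes all rates of the form $n^{-r}(\log n)^s$.

**Theorem 7** (BvM implies free privacy). Suppose that for prior-almost every $\omega$ there are $\sigma(\omega)\in(0,\infty)$ and centerings $\hat\theta_n$ such that, under $P_\omega$:

- the posterior law of $(\vartheta-\hat\theta_n)/a_n$, where $\vartheta\sim\Pi$, converges weakly in probability to $N(0,\sigma^2(\omega))$;
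- $(\hat\theta_n-\theta(\omega))/a_n$ is bounded in probability.

Then, for every $\varepsilon>0$, there are $\varepsilon$-DP mechanisms with outputs $Q_n^*$ such that $\mathbb E\,d(Q_n^*,G)\to0$. They access the data only through posterior medians and quartiles on subsets. The same conclusion holds for some sequence $\varepsilon_n\to0$.

The hypotheses are the usual conclusions of parametric and semiparametric BvM theorems (van der Vaart, 1998; Bickel and Kleijn, 2012; Castillo and Rousseau, 2015). Such a theorem can be used here whenever its conditions hold at prior-almost every truth. No rate for the normal approximation is required, and no linear expansion of $\hat\theta_n$.

Appendix A.6 verifies Assumption 1 and finds $t_0$ by a private search over decreasing scales.

**Proposition 8** (Coverage and length). In Theorem 7, let $\mathcal C^*=[\theta^*_{\alpha/2},\theta^*_{1-\alpha/2}]$.

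(i) Its endpoints differ from $\theta_{\alpha/2}$ and $\theta_{1-\alpha/2}$ by $o_P(S)$. Its length divided by the non-private length tends to one, and $\Pi(\mathcal C^*)\to1-\alpha$, both in probability.

(ii) If $(\hat\theta_n-\theta)/(\sigma a_n)\Rightarrow N(0,1)$ under $P_\omega$ for almost every $\omega$, then the frequentist coverage $P_\omega(\theta(\omega)\in\mathcal C^*)$ tends to $1-\alpha$ in prior probability.

(iii) There are data-independent numbers $z_n^*\to z_{1-\alpha/2}$ such that $\Pr(|\theta-t^*|\le z_n^*s^*)=1-\alpha$ exactly.

The proof is in Appendix A.7.

#### 3.4.4 Other usage and extensions

*Using the release as a posterior.* The law of $\theta$ given $Q^*$ is $\mathbb E[\Pi\mid Q^*]$. By convexity, its expected distance from $Q^*$ is at most $\mathbb E\,d(\Pi,G)+\mathbb E\,d(G,Q^*)$. When BvM holds in total variation, the analyst therefore needs no first-order correction for the privacy noise.

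*Joint regions.* Suppose that $\theta\in\mathbb R^p$, with $p$ fixed, satisfies the hypotheses of Theorem 7 with a nonsingular normal limit. Apply the theorem to each coordinate and each pairwise sum, with budget $\varepsilon/p^2$. Polarization recovers the covariance, so joint credible ellipsoids are also free to first order.

*Posterior draws.* Let $\hat G_I$ use the empirical median and quartiles of $m$ independent draws from $\Pi_I$. The Dvoretzky–Kiefer–Wolfowitz inequality and (8) below give $\mathbb E\,d(\hat G_I,G_I)^4\le C(m^{-2}+\mathbb Eb_I)$. Thus (2), and with it Theorem 5, continues to hold when $m\ge\beta^{-1/2}$.

*Computation.* Algorithm 1 uses all subsets of its input, but a block of records may be treated as one record. In Theorem 7, any number $N_n\to\infty$ of blocks suffices. PETAL then needs $2^{N_n}$ posterior fits, a number that can grow arbitrarily slowly. The search for $t_0$ uses $O(\sqrt n)$ further fits on smaller samples.

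## 4 Examples

### 4.1 Regression with many nuisance coefficients

Let $y_i=\theta v_i+\eta^\top w_i+e_i$ with $p=\lceil3n/4\rceil$ nuisance coefficients. Take independent $\theta,e_i\sim N(0,1)$, $v_i\sim N(0,1/n)$, $w_i\sim N(0,\mathrm{Id}_p)$ and $\eta\sim N(0,\tau^2\mathrm{Id}_p)$.

Every $\Pi_I$ is exactly normal. As $\tau\to\infty$, its precision converges to a variable distributed as $1+\chi^2_{(|I|-p)_+}/n$; see Appendix A.5. For large $\tau$, Assumption 1 holds with $A=2$ and $\beta=O(n^{-1/2})$, and $\mathbb EK\le C$ for the reference pair $(0,1)$. PETAL is therefore free to first order whenever $\varepsilon\log n\to\infty$.

In the same limit, the posterior from half of the records equals the prior. Splitting the sample into two or more equal groups leaves nothing to aggregate.

### 4.2 Both parts of Assumption 1 are needed

Suppose that $X,X'$ are random neighbors whose laws are each at most a constant times the marginal law of the data. Suppose also that $\mathbb E\,d(G(X),G(X'))\ge c$. The triangle inequality and Definition 1 then give $\mathbb E\,d(Q^*,G)\ge ce^{-\varepsilon}$ for every $\varepsilon$-DP release.

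*A normal posterior whose scale jumps.* Let $\theta\sim N(0,1)$. Each record is an $N(\theta,1)$ observation with probability $1/n$ and is blank otherwise. Part (a) holds exactly. Datasets with zero and with one nonblank record both have probability bounded away from zero. Erasing that record changes the posterior variance from $1/2$ to $1$. Hence privacy is not free at any fixed $\varepsilon$.

*A non-normal posterior whose scale is smooth.* Let $\theta=\xi+\sum_iX_i$, where $\xi,nX_1,\dots,nX_n$ are independent standard Cauchy variables. Then $\Pi_I$ is Cauchy with scale $2-|I|/n$, so part (b) holds with $\beta=O(n^{-1/2})$. Datasets with zero and with one record outside $[-1,1]$ both have probability bounded away from zero. Redrawing that record conditionally inside $[-1,1]$ moves the median by at least $1-o_P(1)$. Again privacy is not free at any fixed $\varepsilon$.

## 5 Discussion

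Posterior normality does suffice for model-agnostic private inference, as the approach of Zhou and Liu (2025) suggests. It works through the tower property of conditional expectation, which rules out influential records on typical data. PETAL uses this fact only for accuracy, so a failure of the normal approximation cannot compromise privacy.

The accuracy guarantees are averages under the Bayesian model. They cover all truths outside a set of vanishing prior mass, but they do not give finite-sample frequentist coverage at every truth. For a particular or misspecified data law, (3) still holds whenever (2) can be verified under that law, since its proof uses nothing else.

Our constants are far from practical, and the exact constant in the exponent remains open. It would also be useful to find weak additional conditions under which a black-box method attains the polynomial rates available in regular parametric models.

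## Appendix A: Proofs

### A.1 Proof of Theorem 2

Write $J=I(\gamma)$ and $I=I(\gamma+h)$, so that $I\subseteq J$. Set
$$\Delta=\frac{T_J-T_I}{S_I},\qquad R=\frac{S_J}{S_I},\qquad r=e^{-Ah}\in[e^{-1},1].$$
Define
$$\varphi(y)=\int_0^1(1-\cos uy)^2\,du,$$
$$f(y)=\int_0^1\Big(\tfrac32-2e^{r^2u^2/2}\cos uy+\tfrac12e^{2r^2u^2}\cos2uy\Big)du.$$
Both $|f|$ and $|f'|$ are at most $11$. The normal characteristic function gives
$$\mathbb Ef(y+rZ)=\varphi(y).\tag{5}$$
The function $\varphi$ is continuous and positive away from zero. It is asymptotic to $y^4/20$ at zero and tends to $3/2$ at infinity. Together with $1-\cos v\le v^2/2$, this gives
$$c\min\{1,y^4\}\le\varphi(y)\le y^4.$$

We evaluate $\mathcal E=\mathbb Ef((\theta-T_I)/S_I)$ in two ways.

First condition on $(U,X_I)$. The conditional law of $\theta$ is $\Pi_I$. By Assumption 1(a) and (5),
$$\mathcal E\le\mathbb Ef(Z)+C\beta=\mathbb E\varphi\big(\sqrt{1-r^2}\,Z\big)+C\beta\le12A^2h^2+C\beta.\tag{6}$$

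Next condition on $(U,X_J)$, which determines $\Delta$ and $R$. We have
$$\frac{\theta-T_I}{S_I}=\Delta+R\,\frac{\theta-T_J}{S_J}.$$
Let $R'$ be $R$ clipped to $[r,1/r]$, and let $\Gamma=\min\{1,|\log(R/R')|\}$. Assumption 1(b) says that $\mathbb E\Gamma\le\beta$.

If $\Gamma<1$, then $R\le e^2$ and $|R-R'|\le e^2\Gamma$. In that case $y\mapsto f(\Delta+Ry)$ is bounded and Lipschitz with absolute constants, so
$$\mathbb E\Big[f\Big(\frac{\theta-T_I}{S_I}\Big)\,\Big|\,U,X_J\Big]\ge\mathbb E_Zf(\Delta+R'Z)-C(b_J+\Gamma).$$
The same inequality holds when $\Gamma=1$, because $f$ is bounded.

Since $R'\ge r$, identity (5) gives
$$\mathbb E_Zf(\Delta+R'Z)=\mathbb E_Z\,\varphi\big(\Delta+\sqrt{R'^2-r^2}\,Z\big)\ge c\min\{1,\Delta^4\}.$$
The last step holds because the argument of $\varphi$ has absolute value at least $|\Delta|$ with probability at least $1/2$. Taking expectations and comparing with (6),
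$$\mathbb E\min\{1,\Delta^4\}\le C(A^2h^2+\beta).$$

Finally, (1) gives $d(G_I,G_J)\le\min\{1,|\Delta|\}+Ah+\Gamma$. Raise this to the fourth power and use $Ah\le1$ and $\Gamma\le1$. ∎

### A.2 Proof of Lemma 3

Write $\|\cdot\|_4$ for the $L^4$ norm over $U$. Take $D_0$ with $|D_0|\le k-1$ and $i\notin D_0$, and put
$$D_1=D_0\cup\{i\},\qquad J'=I(\gamma)\setminus D_1,\qquad I'=I(\gamma+h)\setminus D_1.$$
The pair $(J',I')$ is independent of $(U_j)_{j\in D_1}$. Consider the events
$$E_1=\{U_j\le\gamma\text{ for all }j\in D_0,\ \gamma<U_i\le\gamma+h\},$$
$$E_2=\{U_j\le\gamma\text{ for all }j\in D_1\}.$$
Each has probability at least $h\gamma^k$. The pair $(I(\gamma),I(\gamma+h))$ equals $(J'\cup\{i\},I')$ on $E_1$ and $(J',I')$ on $E_2$. Restricting the expectation $q_h$ to each event and using independence,
$$\|d(G_{J'\cup\{i\}},G_{I'})\|_4^4\le\frac{q_h}{h\gamma^k},\qquad\|d(G_{J'},G_{I'})\|_4^4\le\frac{q_h}{h\gamma^k}.$$
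The set $I(\gamma)\setminus D_0$ is either $J'$ or $J'\cup\{i\}$. Therefore
$$\|d(G_{I(\gamma)\setminus D_0},G_{I(\gamma)\setminus D_1})\|_4\le\|d(G_{J'\cup\{i\}},G_{J'})\|_4\le2\Big(\frac{q_h}{h\gamma^k}\Big)^{1/4}.$$
Remove the elements of $D$ one at a time and apply Minkowski's inequality. ∎

### A.3 Proof of Theorem 4

Fix any randomness used to compute the laws $G_I$. Let $x,x'$ differ in coordinate $i$. If $i\in D'$, then $\Psi_{D'}(Q)$ is the same for both datasets, because none of the subsets involved contains $i$.

Hence, if $D$ is a certificate for $Q$ on $x$, then $D\cup\{i\}$ is one on $x'$. This gives $\ell(Q;x')\le\ell(Q;x)+1$ when $\ell(Q;x)\le k$. The inequality is trivial when $\ell(Q;x)=k+1$.

By symmetry the score has sensitivity one, so the exponential mechanism is $\varepsilon$-DP. Averaging over the fixed randomness preserves this property. ∎

### A.4 Proof of Theorem 5

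If $\gamma>1/(2A)$, then $\rho>1/(2A)$ and the bounds are trivial. Assume $\gamma\le1/(2A)$, and set $h=\sqrt\beta$. The choices in Algorithm 1 and the inequality $\varepsilon\le L$ give
$$\gamma\ge\beta^{1/16}\ge h,\qquad\gamma^k\ge\beta^{1/4},\qquad k\le\frac{L}{4\log(1/\gamma)}\le L,\qquad e^{-\varepsilon(k+1)/2}\le\rho^{96}.$$
In particular, $\gamma+h\le1/A$.

*Step 1: most datasets are stable.* Put $V(x)=\max_{|D|\le k}\Psi_D(G)$. Lemma 3, applied to each dataset, gives
$$V\le\big\{\mathbb E_U\,d(G_{I(\gamma)},G)^4\big\}^{1/4}+2k\Big(\frac{q_h}{h\gamma^k}\Big)^{1/4}.$$
Apply Theorem 2 to the pairs of levels $(0,\gamma)$ and $(\gamma,\gamma+h)$. This yields
$$\mathbb EV^4\le CA^2\big(\gamma^2+\beta+L^4\beta^{1/4}\big)\le CA^2\gamma^2,$$
because $L^4\beta^{1/4}\le C\beta^{1/8}\le C\gamma^2$. Since $\gamma=\rho^3$, Markov's inequality gives
$$\Pr(V>\rho)\le CA^2\rho^2.\tag{7}$$

*Step 2: the score separates candidates.* Suppose $V\le\rho$. If $d(Q,G)\le\rho$, then $\Psi_D(Q)\le2\rho$ for all $|D|\le k$, so $\ell(Q;x)=0$. If $d(Q,G)>3\rho$, then $\Psi_D(Q)>2\rho$ for all such $D$, so $\ell(Q;x)=k+1$. Conditionally on the data and the reference pair,
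$$\Pr\{d(Q^*,G)>3\rho\}\le\frac{\rho^{96}}{\nu\{Q:d(Q,G)\le\rho\}}.$$

*Step 3: the base measure has enough mass.* By (1), the set in the denominator contains every $N(t,s^2)$ with $|t-T|\le\rho S/2$ and $|\log(s/S)|\le\rho/2$.

The first condition puts $\xi_1$ in a subinterval of $[-K,K]$ of length at least $\rho/K$. Its probability is at least $c\rho K^{-3}$. The density of $\log|\xi_2|$ is $1/(\pi\cosh y)$, so the second condition has probability at least $c\rho/K$.

The denominator is thus at least $c\rho^2K^{-4}$, which is at least $c\rho^6$ when $K\le1/\rho$. With (7),
$$\mathbb E\,d(Q^*,G)\le3\rho+CA^2\rho^2+C\rho^{90}+\Pr(K>1/\rho).$$
This proves (3).

*Step 4: quantiles.* Approximating the indicator of a half-line by linear ramps of width $\sqrt{b_I}$ shows that
$$\sup_y\big|\Pi_I((-\infty,T_I+yS_I])-\Pr(Z\le y)\big|\le2\sqrt{b_I}.\tag{8}$$
The normal density is positive at $z_q$, so (1) and (8) imply
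$$\min\{1,|\theta_q^*-\theta_q|/S\}\le C_q\big\{d(Q^*,G)+\sqrt b\big\}.$$
Since $\mathbb E\sqrt b\le\sqrt\beta\le\rho$, inequality (4) follows. ∎

### A.5 Proof of Theorem 6

*The model.* In this proof, set
$$u=1+\sqrt{\varepsilon L},\quad g=e^{-2-u},\quad k=\lceil(L+4)/u\rceil,\quad\lambda=k/g,\quad p=\lceil(1-g)n\rceil.$$
Since $\varepsilon\le\sqrt{\varepsilon L}\le L$,
$$(e^2g)^k\le\beta/54,\qquad\varepsilon k\le6\sqrt{\varepsilon L},\qquad k\le L+5\le n,\qquad g\ge e^{-3}\beta.\tag{9}$$
Let $\pi_0=\lambda/(n+\lambda)$, $\pi_k=\Pr\{\mathrm{Bin}(n,\pi_0)=k\}$ and $M=\lceil1/\pi_k\rceil$.

The prior consists of independent variables $\zeta_0,\zeta\sim N(0,1)$, $\eta\sim N(0,\tau^2\mathrm{Id}_p)$ and uniform signs $\kappa_1,\dots,\kappa_M$. The number $\tau$ will be chosen large. The parameter of interest is
$$\theta=\zeta_0+\sqrt g\,\zeta\prod_{j=1}^M\kappa_j.$$
Record $i$ has two independent parts:

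- A triple $(v_i,w_i,y_i)$ with $y_i=\zeta v_i+\eta^\top w_i+e_i$. Here $v_i\sim N(0,1/(gn))$, $w_i\sim N(0,\mathrm{Id}_p)$ and $e_i\sim N(0,1)$ are independent.
- A list of $M$ entries. Independently for each $j$, entry $j$ shows $\kappa_j$ with probability $\pi_0$ and is blank otherwise.

Given the parameters, the records are i.i.d.

*Step 1: the signs.* Using $\binom nk\ge(n/k)^k$,
$$\pi_k=\binom nk(\lambda/n)^k(1-\pi_0)^n\ge g^{-k}(1-\pi_0)^n.$$
A given sign is absent from $I(\gamma)$ with probability
$$\{1-(1-\gamma)\pi_0\}^n=(1-\pi_0)^n(1+\gamma\lambda/n)^n\le(1-\pi_0)^ne^{\gamma\lambda}.$$
Since $M\le2/\pi_k$, for $\gamma\le2g$ we obtain
$$\Pr\{\text{some sign is absent from }I(\gamma)\}\le2(e^2g)^k\le\beta/27.\tag{10}$$
On the other hand, some sign appears in exactly $k$ of the $n$ records with probability $1-(1-\pi_k)^M\ge1-e^{-1}$.

*Step 2: the posterior.* Let $W_I$ be the matrix with rows $w_i^\top$, $i\in I$. Given $X_I$, the law of $\zeta$ is $N(\mu_I,1/(1+P_I))$, where
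$$P_I=v_I^\top(\mathrm{Id}+\tau^2W_IW_I^\top)^{-1}v_I.$$
Given the covariates, $\mu_I\sim N(0,P_I/(1+P_I))$.

If all signs appear in $I$, then
$$\Pi_I=N\Big(\sqrt g\,\mu_I\prod_j\kappa_j,\ 1+\frac g{1+P_I}\Big).\tag{11}$$
Otherwise $\Pi_I$ is the equal mixture of two normal laws with this variance and means $\pm\sqrt g\,\mu_I$. In both cases $|T_I|\le|\mu_I|$ and $1\le S_I\le C(1+|\mu_I|)$. Hence $\mathbb EK\le C$.

As $\tau\to\infty$, $P_I$ decreases to the squared norm $P_I^\infty$ of the projection of $v_I$ onto $\ker W_I^\top$. Its law is $\chi^2_{(|I|-p)_+}/(gn)$. The binomial and chi-squared variances give, for every $\gamma$,
$$\mathbb E\big|gP^\infty_{I(\gamma)}-(g-\gamma)_+\big|\le3/\sqrt n.\tag{12}$$

*Step 3: Assumption 1.* Let $B_I$ be the event that $|I|>p$ and some sign is absent from $I$. For $\gamma\le2g$, (10) gives $\Pr(B_{I(\gamma)})\le\beta/27$. For $\gamma>2g$, Chernoff's inequality gives
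$$\Pr(|I(\gamma)|>p)\le e^{-gn/4}\le\beta/27,$$
by (9) and $n\ge C\beta^{-2}$. Thus $\Pr(B_{I(\gamma)})\le\beta/27$ for every $\gamma$.

Outside $B_I$, either (11) holds or $P_I^\infty=0$. In the second case $\mu_I\to0$ in probability as $\tau\to\infty$. Therefore, outside $B_I$,
$$d(\Pi_I,G_I)\to0\qquad\text{and}\qquad S_I^2\to1+\frac g{1+P_I^\infty}$$
in probability. There are finitely many sets $I$, so the resulting limits for $I(\gamma)$ are uniform in $\gamma$.

Define $H(\gamma)=1+g/\{1+(1-\gamma/g)_+\}$. This function is at least one and is $1$-Lipschitz, so $\frac12\log H$ is $\frac12$-Lipschitz. Moreover,
$$\Big|1+\frac g{1+P^\infty_{I(\gamma)}}-H(\gamma)\Big|\le\big|gP^\infty_{I(\gamma)}-(g-\gamma)_+\big|.$$
By (12), as $\tau\to\infty$ the left side of Assumption 1(b), with $A=2$, is at most $2\beta/27+3/\sqrt n+o(1)$. Also $2\,\mathbb E\,d(\Pi_{I(\gamma)},G_{I(\gamma)})\le2\beta/27+o(1)$. Both are below $\beta$ for a sufficiently large finite $\tau$. This proves (i).

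*Step 4: the error of a private mechanism.* Let $F$ be the event that all signs appear in the full data, some sign appears exactly $k$ times, and $|\mu|\ge1/4$.

By Step 1, the first two conditions hold together with probability at least $1/2$. The third is independent of them. It has probability at least $c$, because $gn$ is large and so $P\ge P^\infty\ge1/2$ with probability at least $1/2$. Hence $\Pr(F)\ge c$.

For $x\in F$, let $x'$ be obtained by flipping all copies of the first sign that appears exactly $k$ times. This is a measure-preserving involution of $F$, and it changes $k$ records. By (11), it preserves $S\le\sqrt2$ and negates $T$. Consequently,
$$|\theta_q(x)-\theta_q(x')|\ge\sqrt g/2.$$

Put $e(x)=\Pr\{|\mathcal M(x)-\theta_q(x)|\ge\sqrt g/4\}$. The sets of accurate outputs for $x$ and $x'$ are disjoint, so group privacy gives
$$1-e(x')\le e^{\varepsilon k}\{e(x)+k\delta\}.$$
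By (9), $ke^{\varepsilon k}\delta\le(L+5)\beta^{-6}\delta\le1/2$. Averaging over $F$ gives $\mathbb E[e(X)\mid F]\ge e^{-\varepsilon k}/4$.

The expectation in (ii) is therefore at least $c\sqrt g\,e^{-\varepsilon k}\ge c\,e^{-7\sqrt{\varepsilon L}}$. ∎

### A.6 Proof of Theorem 7

Write $T_m,S_m,b_m$ for the quantities based on the first $m$ records. Weak convergence to a normal law implies convergence of quantiles. Thus, for almost every $\omega$, in $P_\omega$-probability,
$$b_m\to0,\qquad\frac{S_m}{\sigma a_m}\to1,\qquad\frac{T_m-\hat\theta_m}{a_m}\to0,\tag{13}$$
and $(T_m-\theta)/a_m$ is bounded in probability. By dominated convergence, these statements also hold under the joint law.

*Step 1: Assumption 1.* Split the records into $N_n\le n$ blocks whose sizes differ by at most one, where $N_n\to\infty$. Treat each block as a record. Privacy for blocks implies privacy for the original records.

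Let $m(\gamma)$ count the original records that survive thinning of the blocks. The ratio $m(\gamma)/n$ has mean $1-\gamma$ and variance at most $1/N_n$. Given $U$, the surviving records have the same joint law with $\omega$ as the first $m(\gamma)$ records. By (13) and regular variation, uniformly in $\gamma\in[0,1/2]$,
$$\mathbb E\,b_{I(\gamma)}\to0,\qquad\mathbb E\min\Big\{1,\Big|\log\frac{S_{I(\gamma)}}{\sigma a_n}+r\log(1-\gamma)\Big|\Big\}\to0.$$
The function $r\log(1-\gamma)$ is $2r$-Lipschitz on this interval. Assumption 1 therefore holds with $A=\max\{2,2r\}$ and some positive $\beta_n\to0$.

Let $\rho_n\to0$ be the value of $\rho$ in Algorithm 1 for the parameters $(\beta_n,\varepsilon/2)$. For the finitely many $n$ at which the construction is undefined, output a draw from $\nu$ with $(t_0,s_0)=(0,1)$.

*Step 2: a private reference location.* Regular variation gives $\Lambda_0\ge1$ with $a_{\lfloor m/2\rfloor}\le\Lambda_0a_m$ for all $m\ge2$. Choose an integer $\Lambda\ge2\Lambda_0^2$, and put
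$$R_l=\Lambda^la_n,\qquad m_l=\lfloor n/2^l\rfloor,\qquad l_1=\lfloor\tfrac12\log_2n\rfloor.$$
Iterating the inequality for $a_m$ gives $R_l\ge2^la_{m_l}$ for $l\le l_1$, and $R_{l_1+1}\ge a_1\sqrt n$. Choose $1\le l_0\le l_1$ tending to infinity so slowly that $\Lambda^{l_0}\rho_n\to0$.

Start from $\tilde t_{l_1+1}=0$. For $l=l_1,\dots,l_0$, do the following:

1. Compute the posterior medians of $2^l$ disjoint groups of $m_l$ records.
2. Score each candidate $\tilde t_{l+1}+jR_l$, for integers $|j|\le3\Lambda$, by the number of these medians farther than $2R_l$ from it.
3. Select $\tilde t_l$ by the exponential mechanism with uniform base measure and budget $\varepsilon_l=\varepsilon2^{-l/2}/8$.

Each score has sensitivity one, and $\sum_l\varepsilon_l\le\varepsilon/2$.

Let $\Omega_n$ be the set of $\omega$ such that $|\theta(\omega)|\le R_{l_1+1}$ and
$$\sup_{m\ge\lfloor\sqrt n\rfloor}P_\omega\big(|T_m-\theta|>2^{l_0}a_m\big)\le1/8.$$
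Almost every $\omega$ belongs to $\Omega_n$ for all large $n$, so its prior mass tends to one. Fix $\omega\in\Omega_n$. By Hoeffding's inequality, at least three quarters of the level-$l$ medians lie within $R_l$ of $\theta$, except with probability $e^{-2^l/32}$.

Suppose that this holds and that $|\tilde t_{l+1}-\theta|\le3R_{l+1}$. Some candidate is within $R_l$ of $\theta$, and its score is at most $2^l/4$. Every candidate farther than $3R_l$ from $\theta$ has score at least $3\cdot2^l/4$. Hence $|\tilde t_l-\theta|\le3R_l$, except with probability $(6\Lambda+1)e^{-\varepsilon_l2^l/4}$.

The total failure probability is at most
$$\sum_{l\ge l_0}\Big\{e^{-2^l/32}+(6\Lambda+1)e^{-\varepsilon2^{l/2}/32}\Big\}\longrightarrow0.$$

*Step 3: the release.* Run PETAL on the blocks with budget $\varepsilon/2$ and reference pair $(\tilde t_{l_0},a_n)$. Composition gives $\varepsilon$-DP. By Step 2 and (13), $K=O_P(\Lambda^{l_0})$, so $\Pr(K>1/\rho_n)\to0$. Theorem 5 gives $\mathbb E\,d(Q_n^*,G)\to0$.

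Applying this result with $\varepsilon=1/j$, and letting $j$ increase sufficiently slowly with $n$, proves the last assertion. ∎

### A.7 Proof of Proposition 8

Theorem 7 and (1) give $(t^*-T)/S\to0$ and $s^*/S\to1$ in probability. Together with (8) and $\mathbb Eb\to0$, this proves (i).

By (13), under the joint law,
$$\frac{t^*-\theta}{s^*}=\frac{\hat\theta_n-\theta}{\sigma a_n}+o_P(1).$$
Given $\omega$, the probability that the remainder exceeds any fixed positive number in absolute value therefore tends to zero in prior mean. The assumed normal limit of the first term now gives (ii).

For (iii), let $z_n^*$ be the $(1-\alpha)$-quantile of $|\theta-t^*|/s^*$ under the joint law. It depends only on the model and the mechanism. Conditionally on $\theta$, the data and the reference pair, $(t^*,s^*)$ has a Lebesgue density. The ratio therefore has no atoms, and the coverage is exactly $1-\alpha$.

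Finally, $\mathbb Eb\to0$ implies $(\theta-T)/S\Rightarrow N(0,1)$. Hence $(\theta-t^*)/s^*\Rightarrow N(0,1)$, and $z_n^*\to z_{1-\alpha/2}$. ∎
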